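# The price of an unknown bias in a sequential sampling problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the sequential test of a success probability θ against 1−θ, with a cost per trial, when the experimenter is not told θ. One explicit rule has a risk of at most κ(θ) times the minimax risk for known θ, for every θ and every cost. Here κ(θ) is a ratio of two Kullback–Leibler numbers, and no other finite function with this property is smaller at any point. The least worst-case ratio of the two risks is found up to a term that vanishes with the cost; it has a periodic part. For the Wiener process the least worst-case ratio is exactly 4.

## 1. *Introduction*

Independent Bernoulli trials have success probability $t=\theta$ or $t=1-\theta$, and we pay $c$ for every trial. A correct decision earns $r$ and a wrong one costs $\ell$. Hordijk and van Hee [5] showed that it is minimax to wait until one outcome leads the other by $k$ (see also [9]). In their tables $k$ depends strongly on θ: for the same $r$, $\ell$ and $c$ it rises from 1 to 17 and falls back to 0. We ask by what factor the risk must increase if θ is not known.

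For fixed θ and $c\to0$ the factor follows from the work of Lai [6], who continued that of Schwarz [11] and Chernoff [2]. It is the number κ(θ) in (3) below, and our rule belongs to Lai's class of tests. In a related Gaussian problem Garivier, Kaufmann and Lattimore [4] found the asymptotic factor 4. Their finite bound has, besides the main term, a remainder of the order of the square root of the logarithm in that term.

We prove that *no remainder is needed*: the factor κ(θ) is attained for all θ and all $c$ at once. We also determine the best factor that does not depend on θ. It is governed by values of θ that move with $c$, so it cannot be read off from the theory for fixed θ. Finally we solve the same problem exactly for the Wiener process.

## 2. *Decision problem with unknown θ*

Put $x_i=1$ if trial $i$ is a success and $x_i=-1$ otherwise, and let $z_n=x_1+\dots+x_n$. We choose the unit of money so that $r+\ell=1$. Thus our $c$ is the $c/(r+\ell)$ of [5].

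*A rule δ consists of a stopping time τ and a terminal decision, either "$t<\frac12$" or "$t>\frac12$". It may use a randomization independent of the trials. Its risk, which is $r$ minus the expected return, is*

$$R(t,\delta)=P_t(\text{wrong decision})+c\,E_t\tau .$$

*For $0\le\theta<\frac12$ we put*

$$R_\theta(\delta)=\max\{R(\theta,\delta),R(1-\theta,\delta)\},\qquad V_\theta=\inf_\delta R_\theta(\delta).$$

*A finite function $f$ on $(0,\frac12)$ is a price if for every $c>0$ there is a rule δ, not depending on θ, such that $R_\theta(\delta)\le f(\theta)V_\theta$ for all $\theta\in(0,\frac12)$. The minimax ratio is*

$$\rho(c)=\inf_\delta\ \sup_{0\le\theta<1/2}\ R_\theta(\delta)/V_\theta .$$

Let $K(p,q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$, and write $\alpha=\theta/(1-\theta)$ and $\Delta=1-2\theta$. For $|y|\le1$ define

$$h(y)=K\Big(\frac{1+y}2,\frac12\Big)=\sum_{j\ge1}\frac{y^{2j}}{2j(2j-1)}.\tag{1}$$

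The two information numbers of the problem are

$$I=K(\theta,\tfrac12)=h(\Delta),\qquad J=K(\theta,1-\theta)=\Delta\log\frac1\alpha=\sum_{j\ge1}\frac{2\Delta^{2j}}{2j-1},\tag{2}$$

and we put

$$\kappa(\theta)=J/I .\tag{3}$$

The $j$-th coefficients of the two series have ratio $4j$. Hence κ is decreasing, $\kappa>4$, and $\kappa\to4$ as $\theta\to\frac12$. As $\theta\to0$ we have $\kappa(\theta)\sim\log_2(1/\theta)$.

## 3. *The case of known θ*

The *lead rule* $k$ stops when $|z_n|=k$ and follows the majority. For $k=0$ it decides by a fair coin. We use the following known results.

A. *For every θ and $c$ some lead rule is minimax, and it is Bayes for equal prior weights on θ and $1-\theta$* (see [5]).

B. *The lead rule $k$ has error probability $p=\alpha^k/(1+\alpha^k)$ and expected duration $k(1-2p)/\Delta$* (the gambler's ruin formulas).

C. *If a rule has finite risk at $t$ and $t'$, and $D$ is the event that it takes a given decision, then*

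$$K(t,t')\,E_t\tau\ \ge\ K\big(P_t(D),P_{t'}(D)\big)\ \ge\ P_t(D)\log\frac1{P_{t'}(D)}-\log2$$

(see [13]). *For a Wiener process with drifts μ and μ′ the same holds with $\frac12(\mu-\mu')^2$ in place of $K(t,t')$.*

Put

$$d(p)=(1-2p)\log\frac{1-p}p,\qquad g(u)=\inf_{0<p\le1/2}\{up+d(p)\}.$$

For $\theta>0$ the duration in B equals $d(p)/J$. Therefore

$$V_\theta\ge\frac cJ\,g\Big(\frac Jc\Big).\tag{4}$$

If $J\ge c$, the choice $k=\lceil\log(J/c)/\log(1/\alpha)\rceil$ gives

$$V_\theta\le\frac cJ\Big(1+\log\frac Jc\Big)+\frac c\Delta .\tag{5}$$

Considering $k=0$, $k=1$ and $k\ge2$ separately, we also find

$$V_\theta\ge\min\{\tfrac12,\ c+\theta,\ 2c\},\qquad V_0=\min\{\tfrac12,c\}.\tag{6}$$

## 4. *The rule and its price*

The maximized likelihood ratio against a fair coin is

$$\Lambda_n=\max_{|b|\le1}\prod_{i=1}^n(1+bx_i)=e^{\,n h(z_n/n)} .$$

Our rule $\delta_c$ is the following.

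1) If $c>\frac18$, make no trials and decide by a fair coin.

2) Otherwise put $A=1/(2c)$ and stop at the first $n\ge1$ with $n\Lambda_n\ge A$.

3) Follow the majority, breaking a tie by a fair coin.

Since $\Lambda_n\ge1$, at most $\lceil A\rceil$ trials are made. We shall prove that

$$R_\theta(\delta_c)\le\kappa(\theta)V_\theta\qquad\text{for all }c>0,\ 0<\theta<\tfrac12,\tag{7}$$

and that *every price $f$ satisfies $f\ge\kappa$ everywhere*. So a higher price at some values of θ never buys a lower one at others.

Next let $L=\log_2(1/c)$ and

$$\lambda=L-4\log_2L+\log_2\frac{8}{e^2\log2}.$$

Write $\{\lambda\}$ for the fractional part of λ. We shall prove that, *as $c\to0$*,

$$\rho(c)=\lfloor\lambda\rfloor+2-2^{\,1-\{\lambda\}}+O\Big(\frac{\log L}L\Big).\tag{8}$$

Thus $\rho(c)-\lambda$ oscillates and has no limit. A rule that attains (8) stops if about λ opening trials all agree, and otherwise starts afresh with $\delta_c$.

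*Some numerical values*

| θ | 0.4 | 0.3 | 0.2 | 0.1 | 0.01 |
|---|---|---|---|---|---|
| κ(θ) | 4.03 | 4.12 | 4.32 | 4.78 | 7.07 |

The second table of [5] corresponds to $c=1/1500$. If the rarer outcome has occurred 0, 1, 2 or 3 times, the stopping condition of $\delta_c$ is then $n\ge7$, 11, 15 or 17, respectively.

## 5. *Appendix*

Section 5.1 bounds the error probability and the duration of $\delta_c$. Section 5.2 shows that κ is the least price, and section 5.3 proves (8). The Wiener process is treated in section 5.4.

### 5.1. *Error probability and duration*

The first lemma is needed only for $x_i=\pm1$, but the general case is no harder. Its proof combines a mixture of likelihood ratios (cf. [10]) with a leave-one-out argument in reversed time (cf. [7]).

**Lemma 1.** *Let $x_1,x_2,\dots$ be independent and identically distributed, with $x_i\ge-1$, mean $-\mu<0$ and variance $\sigma^2<\infty$. Let $z_n=x_1+\dots+x_n$ and $\Pi_n(b)=\prod_{i\le n}(1+bx_i)$. Then for every $A>0$*

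$$P\Big(z_n\ge0\text{ and }n\max_{0\le b\le1}\Pi_n(b)\ge A\ \text{ for some }n\ge1\Big)\le\frac{\sigma^2}{A\mu^2}.$$

*Proof.* Let $B_n$ be the set of all $\beta\ge1$ such that $1+\beta x_i\ge0$ for every $i\le n$. Define

$$F_n(\beta)=n+(n+1)z_n\int_0^\beta\Pi_n(b)\,db,\qquad Z_n=\min_{\beta\in B_n}F_n(\beta).$$

If $z_n\ge0$, the minimum is attained at $\beta_n=1$. If $z_n<0$, it is attained at $\beta_n=-1/\min_{i\le n}x_i$, where $\Pi_n$ vanishes. In both cases

$$(1+\beta_nz_n)\,\Pi_n(\beta_n)\ge0.\tag{9}$$

Suppose $z_n\ge0$. From $x/(1+bx)\le x$ we get $\Pi_n'\le z_n\Pi_n$ on $[0,1)$. Hence $\max_{[0,1]}\Pi_n\le1+z_n\int_0^1\Pi_n$, and so

$$Z_n\ge n\max_{0\le b\le1}\Pi_n(b).\tag{10}$$

Suppose $z_n<0$. Then $\beta_n\le n/|z_n|$. By the inequality of the arithmetic and geometric means, $\Pi_n(b)\le(1-b|z_n|/n)^n$ on $[0,\beta_n]$. The integral in $F_n(\beta_n)$ is therefore at most $n/((n+1)|z_n|)$. So $Z_n\ge0$ in this case too.

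Let $n\ge2$, and let a superscript $(i)$ mark a quantity computed from the $n-1$ observations left when $x_i$ is removed. We have the polynomial identities

$$\sum_i x_i\Pi^{(i)}=\Pi_n',\qquad\sum_i\Pi^{(i)}=n\Pi_n-b\,\Pi_n'.$$

Using these and integrating by parts,

$$\begin{aligned}\frac1n\sum_iF^{(i)}(\beta)&=n-1+z_n\int_0^\beta(n\Pi_n-b\,\Pi_n')\,db-\int_0^\beta\Pi_n'\,db\\&=F_n(\beta)-(1+\beta z_n)\Pi_n(\beta).\end{aligned}$$

Since $\beta_n\in B^{(i)}$ for every $i$, it follows from (9) that $\frac1n\sum_iZ^{(i)}\le Z_n$.

Let $\mathcal G_n$ be generated by the symmetric functions of $x_1,\dots,x_n$ and by $x_{n+1},x_{n+2},\dots$. By exchangeability the last inequality says that $E(Z_{n-1}\mid\mathcal G_n)\le Z_n$. Thus for each $N$ the sequence $Z_N,Z_{N-1},\dots,Z_1$ is a nonnegative supermartingale, and

$$A\,P\big(\max_{n\le N}Z_n\ge A\big)\le EZ_N\le EF_N(1).$$

By independence,

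$$E\,z_N\Pi_N(b)=-N\mu(1-b\mu)^N+N\sigma^2b(1-b\mu)^{N-1}.$$

Also $\mu\le1$, and $\int_0^{1/\mu}b(1-b\mu)^{N-1}db=1/(N(N+1)\mu^2)$. Hence

$$EF_N(1)\le N(1-\mu)^{N+1}+\sigma^2/\mu^2 .$$

Let $N\to\infty$ and use (10). □

*Remark.* Related inequalities are given in [4], with an extra logarithmic factor, and in [8], with a raised boundary and a large constant. For (7) the size of the constant matters.

**Corollary.** *For $c\le\frac18$ the error probability $p$ of $\delta_c$, at θ or at $1-\theta$, satisfies*

$$p\le\min\Big\{\frac12,\ \frac{2c(1-\Delta^2)}{\Delta^2}\Big\}.\tag{11}$$

*Proof.* By symmetry we may take $t=\theta$. A stopped path with $z_\tau>0$ is no more probable than its mirror image, so $p\le\frac12$. An error requires $z_\tau\ge0$, and then the maximum defining $\Lambda_\tau$ is attained at $b=z_\tau/\tau\ge0$. Apply lemma 1 with $\mu=\Delta$ and $\sigma^2=1-\Delta^2$. □

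**Lemma 2.** *For $c\le\frac18$ and $0<\theta<\frac12$ the expected duration $m$ of $\delta_c$ satisfies $(m-1)e^{mI}\le1/c$.*

*Proof.* Take $t=1-\theta$. On the cone $s>0$, $|z|\le s$ define

$$\Phi(s,z)=s^2h(z/s)+s\log(s/A).$$

Each function $s|z/s|^j$, $j\ge1$, is nonnegative and convex on this cone, so its square is convex. By (1), $s^2h(z/s)$ is a positive combination of these squares. Hence Φ is convex.

Since $\Lambda_1=2<A$, we have $\tau\ge2$. By the definition of τ we have $\Phi(\tau-1,z_{\tau-1})<0$. Put $s=m-1$ and $z=Ez_{\tau-1}$. Jensen's inequality gives $\Phi(s,z)\le0$, that is,

$$s\,h(z/s)\le\log(A/s).$$

Wald's identity gives $z\ge Ez_\tau-1=\Delta m-1$. Now $s\,h(z/s)$ is the maximum over $|b|\le1$ of

$$\tfrac12(s+z)\log(1+b)+\tfrac12(s-z)\log(1-b).$$

For $b=\Delta$ this expression increases with $z$, and at $z=\Delta m-1$ it equals $mI-\log(1+\Delta)$. Therefore $(m-1)e^{mI}\le(1+\Delta)A\le1/c$. □

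### 5.2. *The least price*

**Lemma 3.** *For all $u>0$,*

$$g(u)\ge\frac u2-\frac{u^2}{32}\qquad\text{and}\qquad g(u)\ge1+\log\frac u3 .$$

*For $u\ge2$ we have $g(u)\le1+\log u$.*

*Proof.* With $v=1-2p$ we have $d(p)=2v\operatorname{artanh}v\ge2v^2$. Minimizing $\frac12u(1-v)+2v^2$ over $v$ gives the first bound. By the concavity of the logarithm,

$$\log\frac1p-d(p)=2p\log\frac1p+(1-2p)\log\frac1{1-p}\le\log\Big(2+\frac{1-2p}{1-p}\Big)\le\log3 .$$

Minimizing $up-\log(3p)$ over $p>0$ gives the second bound. For the third take $p=1/u$. □

**Lemma 4.** *If $w\ge0$ and $we^w\le u/4$, then $w+\min\{1,5u/32\}\le g(u)$.*

*Proof.* Let $u\ge32/5$ and put $y=\log(u/3)$. Since $(32/15)^4>e^3$, we have $y>\frac34$. Hence $ye^y\ge u/4$, so $w\le y$. By lemma 3, $w+1\le g(u)$.

Let $u\le32/5$ and put $y=u(11-u)/32$. Then

$$ye^y\ge y(1+y)=\frac u4\cdot\frac{11-u}8\Big(1+\frac{u(11-u)}{32}\Big).$$

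The factor multiplying $u/4$ is a product of two positive concave functions on $[0,32/5]$. Its logarithm is concave, so its minimum is at an end point. The values there are $1.375$ and $1.104$. Hence again $w\le y$, and

$$w+\frac{5u}{32}\le\frac u2-\frac{u^2}{32}\le g(u).\qquad\square$$

**Theorem 1.** 1) *The rule $\delta_c$ satisfies* (7). *Hence κ is a price.*

2) *Every price $f$ satisfies $f(\theta)\ge\kappa(\theta)$ for all $\theta\in(0,\frac12)$.*

*Proof of 1).* If $c>\frac18$, the risk of $\delta_c$ is $\frac12$, while $V_\theta>\frac18$ by (6). Since $\kappa>4$, this gives (7).

Let $c\le\frac18$. Put $u=J/c$ and $w=(m-1)I$, and note that $I/c\le u/4$. We have

$$\frac Ic\,R_\theta(\delta_c)=w+\Big(I+\frac Ic\,p\Big).$$

Lemma 2 gives $we^w\le I/c\le u/4$. The first bound in (11) gives

$$I+\frac Ic\,p\le\frac Ic\Big(\frac18+\frac12\Big)\le\frac{5u}{32}.$$

From (1) and $h(1)=\log2$ we get

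$$I\le\tfrac12\Delta^2+(\log2-\tfrac12)\Delta^4\le\tfrac14\Delta^2(2+\Delta^2).$$

So the second bound in (11) gives

$$I+\frac Ic\,p\le I\,\frac{2-\Delta^2}{\Delta^2}\le\frac{4-\Delta^4}4\le1 .$$

By lemma 4 and (4),

$$R_\theta(\delta_c)\le\frac cI\,g(J/c)\le\kappa(\theta)V_\theta .$$

*Proof of 2).* This is the classical change of measure (cf. [4], [6]). By (4), (5) and lemma 3, $V_\theta\sim(c/J)\log(1/c)$ for fixed θ as $c\to0$. So the rules that realize the price $f$ have error probability $O(c\log(1/c))$ at every fixed $t\in(0,1)$ other than $\frac12$.

Apply C with $t=\theta$ and $t'=1-\theta'$, where $0<\theta'<\frac12$, and with $D$ the decision "$t<\frac12$". We obtain

$$K(\theta,1-\theta')\,E_\theta\tau\ge(1-o(1))\log(1/c).$$

Hence $f(\theta)\ge J/K(\theta,1-\theta')$. Let $\theta'\to\frac12$. □

*Remark.* An asymptotic factor need not be attainable for all $c$. Suppose it is known that $\theta\le\theta_1<\frac12$, and put $\alpha_1=\theta_1/(1-\theta_1)$. The asymptotic factor is then $J/K(\theta,1-\theta_1)$ (cf. [6], [11]), which equals 1 at $\theta_1$.

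A rule attaining this factor is Bayes at $\theta_1$, so it cannot stop before the decision point $k$ of [5]. Since $\alpha_1^k\le2V_{\theta_1}$, its risk ratio at $\theta<\theta_1$ is asymptotically at least $J/(\Delta\log(1/\alpha_1))$. This exceeds the asymptotic factor, because $K(\theta,1-\theta_1)=\Delta\log(1/\alpha_1)+K(\theta,\theta_1)$.

### 5.3. *The minimax ratio*

In this section $c$ is small, and $\eta=(\log L)/L$. Let $\varphi_\theta$ be the piecewise linear function on $[0,\infty)$ with $\varphi_\theta(n)=\theta^n$ at the integers. It is convex and decreasing. Write $\varphi=\varphi_{1/2}$. Because $\theta=\frac12(1-\Delta)$,

$$(1-\Delta)^{\nu+1}\varphi(\nu)\le\varphi_\theta(\nu)\le(1-\Delta)^{\nu-1}\varphi(\nu).\tag{12}$$

The slope of $\log\varphi$ lies between $-1$ and $-\frac12$. The main term $\nu_c=\lfloor\lambda\rfloor+2-2^{1-\{\lambda\}}$ of (8) is the solution of

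$$\varphi(\nu_c)=2^{-\lambda}=\frac{e^2\log2}8\,cL^4 .\tag{13}$$

We have $\nu_c<L$ and $\nu_c=L(1+O(\eta))$.

**Lemma 5.** $\rho(c)\ge\nu_c-O(1/L)$.

*Proof.* Let δ satisfy $R_\theta(\delta)\le\rho V_\theta$ for all $\theta\in[0,\frac12)$. We may assume $\rho\le L$.

Fix the randomization of δ. Let $N_+$ and $N_-$ be the numbers of trials it makes on the sequence of successes only and on the sequence of failures only. If the rule makes at least one trial, these give two different stopped paths. Under both θ and $1-\theta$ they have probabilities at least $\theta^{N_+}$ and $\theta^{N_-}$, and the decision on each is wrong under one of the two values. The average of the two error probabilities is then at least $\frac12(\theta^{N_+}+\theta^{N_-})$. If the rule makes no trial, this average is $\frac12$.

Let $N$ be $N_+$ or $N_-$ with equal probabilities, and average over the randomization. We find

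$$R_\theta(\delta)\ge E\theta^N-\tfrac12P(N=0),\qquad R_0(\delta)\ge c\,EN+\tfrac12P(N=0).$$

Since $V_0=c$, it follows that $EN\le\rho$ and $\frac12P(N=0)\le\rho c$. By Jensen's inequality,

$$\varphi_\theta(\rho)\le E\theta^N\le\rho\,(V_\theta+c).$$

Take $\Delta=2/L$. Then $8/L^2\le J<1/e$, and (5) gives $V_\theta+c\le\frac18cL^3\log2+cL$. By (12) and (13),

$$\varphi(\rho)\le(1-2/L)^{-L-1}\,L\,\big(\tfrac18cL^3\log2+cL\big)=\varphi(\nu_c)\,(1+O(1/L)).$$

The bound on the slope of $\log\varphi$ completes the proof. □

**Lemma 6.** $\rho(c)\le\nu_c+O(\eta)$.

*Proof.* Put $\nu=\nu_c+C\eta$, with a constant $C$ to be chosen. The constants implied below do not depend on $C$ as long as $C\eta\le1$.

Draw $N\in\{\lfloor\nu\rfloor,\lfloor\nu\rfloor+1\}$ with mean ν, and make $N$ trials. If they all agree, stop and follow them. Otherwise discard them and apply $\delta_c$ to new trials. Call this rule δ.

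At $\theta=0$ its risk ratio is ν. For $\theta>0$ the second stage is reached with probability at most $\min\{1,\nu\theta\}$. So theorem 1 gives

$$\frac{R_\theta(\delta)}{V_\theta}\le\frac{\varphi_\theta(\nu)}{V_\theta}+\frac{c\nu}{V_\theta}+\min\{1,\nu\theta\}\,\kappa(\theta).\tag{14}$$

Fix $\theta_0\in(0,\frac14]$ such that $\theta\kappa(\theta)\le\frac14$ on $(0,\theta_0]$.

*Let $\theta\le\theta_0$.* Then $\varphi_\theta(\nu)\le4^{1-\nu}=O(c^2L^8)$ and $V_\theta\ge c$. So the first term in (14) is $O(cL^8)$. If $\theta\le c$, the second term is at most ν and the third is $O(cL^2)$. If $\theta>c$, then $V_\theta\ge2c$ by (6), and these two terms add up to at most $\frac34\nu$. In both cases (14) is at most $\nu+O(cL^8)$.

*Let $\theta>\theta_0$.* Now κ and $J$ are bounded. Put $J_*=\max\{J,L^{-4}\}$. The function $g(u)/u$ is nonincreasing, so (4) and lemma 3 give

$$V_\theta\ge\frac c{J_*}\log\frac{J_*}{3c}\ge\frac{cL\log2}{J_*}\,(1-O(\eta)).\tag{15}$$

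Hence the last two terms in (14) are $O(1)$.

By (2), $J\le2\Delta^2/(1-\Delta)$. With (12) this yields

$$J\varphi_\theta(\nu)\le2\Delta^2e^{-(\nu-2)\Delta}\varphi(\nu)\le\frac{8\,\varphi(\nu)}{e^2(\nu-2)^2}.$$

The last expression also bounds $L^{-4}\varphi_\theta(\nu)$, and hence it bounds $J_*\varphi_\theta(\nu)$. Further, $\varphi(\nu)\le\varphi(\nu_c)e^{-C\eta/2}$. By (13) and (15), the right side of (14) is therefore at most

$$L\,e^{-C\eta/2}\,(1+O(\eta))+O(1).$$

Since $\nu\ge L(1-O(\eta))$, this is at most ν for small $c$ if $C$ is chosen large enough. □

Lemmas 5 and 6 together prove the following.

**Theorem 2.** *The minimax ratio satisfies* (8).

*Remark.* Lead rules do much worse, even if $k$ is drawn at random. Let such a rule have worst ratio ρ. The case $\theta=0$ shows that $Ek\le\rho$. At $\alpha=e^{-1/\rho}$ the error probability is then at least $1/(1+e)$, by B and Jensen's inequality, and $J$ is of order $\rho^{-2}$. Either $J<c$, or (5) gives $V_\theta=O(c\rho^2L)$. In both cases ρ is at least a constant times $(cL)^{-1/3}$.

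### 5.4. *The Wiener process*

Let $z_s$, $s\ge0$, be a Wiener process with unit variance and unknown nonzero drift. We must decide the sign of the drift, and we pay $c$ per unit of time. For $\mu>0$ define $R_\mu$ and $V_\mu$ as before, for the pair of drifts $\pm\mu$. Now $I=\frac12\mu^2$ and $J=2\mu^2$.

For known μ a rule with constant symmetric barriers is minimax, and it is Bayes for equal prior weights. Such rules realize every error probability $p\in(0,\frac12]$, with expected duration $d(p)/J$ (see [12]). Thus

$$V_\mu=\frac cJ\,g(J/c).\tag{16}$$

**Theorem 3.** *For every $c>0$,*

$$\inf_\delta\ \sup_{\mu>0}\ R_\mu(\delta)/V_\mu=4 .$$

*With $A=1/(2c)$, the infimum is attained by the rule that stops when $|z_s|$ first reaches $\gamma(s)=\sqrt{2s\log(A/s)}$, $s>0$, and follows the sign of $z_s$.*

*Proof.* We have $\tau\le A$, and $\tau>0$ almost surely by the law of the iterated logarithm. The error probability $p$ is at most $\frac12$ by symmetry.

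For a second bound on $p$ we use the mixture and time inversion of Robbins and Siegmund [10]. Under the drift $-\mu$, the process $y_v=vz_{1/v}$ is a Wiener process without drift, started at $-\mu$. Hence

$$M_v=\int_0^\infty b\,e^{by_v-b^2v/2}\,db$$

is a nonnegative martingale with mean $\mu^{-2}$. If $y_v\ge0$, the substitution $b=a+y_v/v$ gives, with $s=1/v$,

$$M_v\ge e^{y_v^2/2v}\int_0^\infty ae^{-a^2v/2}\,da=s\,e^{z_s^2/2s}.$$

An error therefore implies $\sup_v M_v\ge A$, and so $p\le2c/\mu^2$. With $u=J/c$ we obtain $(I/c)\,p\le\min\{1,u/8\}$.

The function γ is concave. Under the drift μ the expected duration $m$ thus satisfies $\mu m=Ez_\tau\le\gamma(m)$. For $w=mI$ this reads $we^w\le AI=u/8$. Lemma 4 and (16) now give

$$R_\mu(\delta)\le\frac cI\,g(u)=4V_\mu .$$

Conversely, let $R_\mu(\delta)\le\rho V_\mu$ for all μ. By (16) and lemma 3, $V_\mu\sim c\mu^{-2}\log\mu$ as $\mu\to\infty$. For fixed $\varepsilon>0$, result C with the drifts μ and $-\varepsilon\mu$ gives

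$$\tfrac12(1+\varepsilon)^2\mu^2E_\mu\tau\ge(2-o(1))\log\mu .$$

Hence $\rho\ge4/(1+\varepsilon)^2$. Let $\varepsilon\to0$. □

This has a consequence for the Bayes problem studied in [1] and [3].

**Corollary.** *Let the drift have a symmetric prior distribution without an atom at 0. The Bayes risk is at most 4 times the Bayes risk of an observer who is told the absolute value of the drift. No smaller constant holds for all such priors and all $c$.*

*Proof.* For the first statement, integrate $R_\mu(\delta)\le4V_\mu$ over the prior.

For the second, give total weight $q$ to the drifts $\pm\varepsilon$ and $1-q$ to the drifts $\pm1$, and let $c\to0$. The informed observer has risk asymptotic to $\frac12(1-q+q\varepsilon^{-2})\,c\log(1/c)$. The Bayes rule of the uninformed observer has error probabilities $O(c\log(1/c))$, by the first statement. By C its risk is at least

$$(2-o(1))(1-q)(1+\varepsilon)^{-2}\,c\log(1/c).$$

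Let $q\to0$ and then $\varepsilon\to0$. □
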